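# Disentanglement as Second-Order Optimality of the ELBO

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen (2024) shows that a smooth pushforward model is disentangled exactly when its generator meets two derivative conditions, C1–C2. He also shows that its factors are identifiable, provided the learned decoder meets these conditions, matches the data density, and a Hessian has simple spectrum. We derive disentanglement from the training objective instead. We consider VAEs with diagonal Gaussian posteriors, a learned factorised prior, likelihood variance $\sigma^2\to0$, and arbitrary measurable encoders and decoders. A density on a manifold has a disentangled model if and only if the optimal ELBO comes within $o(\sigma^2)$ of an explicit ceiling. In that case every VAE within $o(\sigma^2)$ of optimal recovers the true factors, unless two of them are Gaussian with equal variance, and its surplus latents collapse to the prior. Both the tolerance and the exception are sharp.

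## 1 Introduction

A generative model is disentangled when each latent coordinate controls one independent factor of the data. Allen (2024) makes this precise for the pushforward of a factorised prior and proves it equivalent to two conditions on the generator: the columns of its Jacobian are orthogonal (C1), and the length of column $i$ depends only on latent $i$ (C2).

His identifiability theorem for Gaussian VAEs assumes that the *learned* decoder satisfies C1–C2 and reproduces the data density exactly. Related theorems also place geometric conditions on the learned map (Horan et al., 2021; Buchholz et al., 2022; Buchholz & Schölkopf, 2024; Simon et al., 2026). A VAE is not trained under such conditions. Allen's link from the objective to C1–C2 needs an additional no-cancellation property, and it gives C2 only to first order.

We show that the order-$\sigma^2$ term of the ELBO enforces both conditions. We prove:

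- a new equivalent of disentanglement, stated through the optimal value of the ELBO (Theorem 4.3);
- convergence of near-optimal encoders to C1–C2 coordinates, without assuming that the learned model is continuous, injective or density matching (Proposition 5.1);
- identifiability for any latent dimension $k\ge d$, with the Hessian hypothesis replaced by a necessary and sufficient condition (Theorem 6.1); and
- failure of identifiability at tolerance $O(\sigma^2)$ (Proposition 7.1).

The results concern the population objective for data lying on a manifold. The one-dimensional marginals of the prior are learned. Equivalently, the prior is standard normal and the encoder ends in a learned elementwise layer. With neither, our recovery theorem covers only Gaussian factors (Corollary 6.3).

## 2 Background

**Notation.** Products and quotients of vectors are taken componentwise. The standard basis is $e_1,e_2,\dots$, and $\xi$ is an independent standard Gaussian vector. We write $h$ for differential entropy and $\mathrm{TV}$ for total variation distance. Constants $c,C>0$, and those in $O(\cdot)$, never depend on $\sigma$ or on the VAE.

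**Data.** The data $X$ has density $\rho$ with respect to volume on a $d$-dimensional manifold $M\subseteq\mathbb R^m$. We assume the following throughout.

- **A1 (bounded geometry).** $M$ is smooth, connected, without boundary and closed in $\mathbb R^m$. For some $r>0$ and every $x\in M$, the part of $M$ within distance $r$ of $x$ lies in a graph $\{x+t+\varphi_x(t):t\in T_xM,\ |t|<r\}\subseteq M$. The maps $\varphi_x$ take normal values, and their derivatives of each order are bounded uniformly in $x$.
- **A2 (regular density).** $\rho$ is continuous on $M$ and $C^2$ on $\Omega=\{\rho>0\}$. Any two points of $\Omega$ are joined by a path that is shortest among paths in $\Omega$, with length $\mathrm{dist}_\Omega$. The second moment of $\mathrm{dist}_\Omega(X,x)$, the mean of $|\log\rho(X)|$ and the Fisher information $\mathcal I=\mathbb E|\nabla\log\rho(X)|^2$ are finite.

Let $B_x$ be the second fundamental form of $M$, $|B_x|$ its Frobenius norm and $H_x=\operatorname{tr}B_x$. Put $h(X)=-\mathbb E\log\rho(X)$.

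**VAE.** Fix $k\ge d$. A VAE $\theta$ consists of a prior density $p(z)=\prod_{i=1}^kp_i(z_i)$, a decoder $f:\mathbb R^k\to\mathbb R^m$, and posteriors $q_x=\mathcal N(\mu(x),\operatorname{diag}\tau(x)^2)$ with $\tau>0$. The functions $f,\mu,\tau$ need only be measurable. With likelihood $\mathcal N(f(z),\sigma^2I)$ and $Z\sim q_X$,

$$\mathrm{ELBO}_\sigma(\theta)=-\frac m2\log(2\pi\sigma^2)-\frac{\mathbb E|X-f(Z)|^2}{2\sigma^2}-\mathbb E\,\mathrm{KL}(q_X\|p).$$

A $\beta$-VAE is covered by replacing $\sigma^2$ with $\beta\sigma^2$ (Lucas et al., 2019).

**Classical tools.** Besides invariance of domain and the Gauss equation, we use four standard facts.

1. If a real variable $U$ has finite variance and an absolutely continuous density with Fisher information $\mathcal I_U$, then $h(U+\sigma\xi)\le h(U)+\sigma^2\mathcal I_U/2$. This follows from de Bruijn's identity and the decrease of Fisher information under convolution (Stam, 1959; Barron, 1986).
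2. If the $U_j$ are independent and $\sum a_jU_j$ is independent of $\sum b_jU_j$, then $U_j$ is Gaussian whenever $a_jb_j\neq0$ (Darmois–Skitovich; see Comon, 1994).
3. A distance-preserving bijection of connected Riemannian manifolds is a smooth isometry (Myers & Steenrod, 1939).
4. View an orthonormal frame at $x$ as an isometry $F:\mathbb R^d\to T_xM$. For fixed $v\in\mathbb R^d$, parallel transport of $F$ along the geodesic to $\exp_x(Fv)$ preserves the measure (volume)$\times$(Haar) on frames. This is Liouville's theorem for the frame flow.

## 3 Disentanglement

Let $g:\mathbb R^d\to\Omega$ be a diffeomorphism that pushes a factorised prior to $\rho$. Allen's conditions are:

**Condition C1.** The vectors $\partial_1g,\dots,\partial_dg$ are orthogonal.

**Condition C2.** The length $s_i=|\partial_ig|$ depends only on $z_i$.

It is convenient to measure each factor by arc length, as in Allen's seam coordinates.

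**Definition 3.1 (Seam chart).** A *seam chart* is a Riemannian isometry $G:I\to\Omega$, where $I=I_1\times\dots\times I_d$ is a product of open, possibly unbounded, intervals, such that $U=G^{-1}(X)$ has independent coordinates. We call these coordinates the *factors*. We call $\rho$ *disentangled* if it has a seam chart.

A seam chart exists exactly when $\rho$ has a model satisfying C1–C2. Given $g$, substitute $u_i=\int_0^{z_i}s_i$ to obtain $G$. Given $G$, compose it with diffeomorphisms $\mathbb R\to I_i$ to obtain $g$. The chart may be far from linear, as for a Swiss roll.

## 4 Disentanglement ⇔ Second-Order Optimality

Define the *ceiling* and the *deficit* of a VAE by

$$\mathcal C_\sigma=-h(X)-\frac{m-d}{2}\log(2\pi\sigma^2)+\frac{\sigma^2}{4}\mathbb E|B_X|^2,\qquad \Delta_\sigma(\theta)=\mathcal C_\sigma-\mathrm{ELBO}_\sigma(\theta).$$

The curvature term is needed because it has the same order as the cost of violating C2.

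**Lemma 4.1 (Ceiling).** For small $\sigma$, every VAE has $\Delta_\sigma(\theta)\ge-C\sigma^3$.

*Proof.* See Appendix A. ∎

**Lemma 4.2 (Seam charts reach the ceiling).** For each seam chart $G$ there are VAEs $\theta_\sigma$ with $\Delta_\sigma(\theta_\sigma)=o(\sigma^2)$ whose first $d$ encoder means equal $G^{-1}$.

*Proof.* See Appendix B. ∎

**Theorem 4.3 (Disentanglement ⇔ optimal ELBO).** For any $k\ge d$, the following are equivalent:

1. $\rho$ is disentangled, that is, it has a model satisfying C1–C2;
2. $\sup_\theta\mathrm{ELBO}_\sigma(\theta)=\mathcal C_\sigma+o(\sigma^2)$ as $\sigma\to0$.

If they fail, there is $c>0$ such that $\sup_\theta\mathrm{ELBO}_\sigma(\theta)\le\mathcal C_\sigma-c\sigma^2$ for all small $\sigma$.

*Proof.* Lemmas 4.1 and 4.2 show that (1) implies (2). If no such $c$ exists, as is the case under (2), then some sequence has $\sigma_n\to0$ and $\Delta_{\sigma_n}(\theta_n)=o(\sigma_n^2)$. Proposition 5.1 then produces a seam chart. ∎

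## 5 Small Deficit ⇒ C1–C2

The next result does not assume that $\rho$ is disentangled or that $M$ is flat. Write $q_{x,i}$ for the $i$-th marginal of $q_x$.

**Proposition 5.1 (Rigidity).** Let $\sigma_n\to0$ and $\Delta_{\sigma_n}(\theta_n)=o(\sigma_n^2)$. There are a subsequence, a point $x_0\in\Omega$, a set $J$ of $d$ latents, and a seam chart $G$ with coordinates indexed by $J$, such that for almost every $x\in\Omega$:

1. $\tau_{n,i}(x)/\tau_{n,i}(x_0)\to1$ for every $i$;
2. $\sigma_n\big(\mu_{n,i}(x)-\mu_{n,i}(x_0)\big)/\tau_{n,i}(x_0)\to(G^{-1})_i(x)$ for $i\in J$;
3. $\mathrm{TV}(q_{n,x,i},p_{n,i})\to0$ for $i\notin J$.

*Proof.* See Appendices C and D. ∎

The argument works as follows. A deficit of $o(\sigma^2)$ makes the average Hellinger error of the posteriors $o(\sigma)$. Over a step of length $\sigma$, this error bounds the relative change in $\tau$ and the normalised second difference of $\mu$, and it bounds them *linearly*. A geodesic of fixed length takes $O(1/\sigma)$ steps, so the accumulated error vanishes. The rescaled encoder therefore preserves distances in the limit.

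## 6 Identifiability

**Theorem 6.1 (Identifiability from the ELBO).** Let $\rho$ have a seam chart $G$ with factors $U$, no two of which are Gaussian with equal variance. Let $\sigma_n\to0$, and let $\theta_n$ be any VAEs with $k\ge d$ latents such that

$$\mathrm{ELBO}_{\sigma_n}(\theta_n)\ge\sup_\theta\mathrm{ELBO}_{\sigma_n}(\theta)-o(\sigma_n^2).$$

Let $\bar\tau_{n,i}$ be a median of $\tau_{n,i}(X)$. After permuting the latents of each $\theta_n$, there are signs and shifts $c_{n,i}$ for which the maps

$$T_n(z)=\big(\pm\sigma_nz_i/\bar\tau_{n,i}+c_{n,i}\big)_{i\le d}$$

have the following properties.

1. **Encoder.** $T_n(\mu_n(X))\to U$ in probability.
2. **Surplus latents.** $\mathbb E\,\mathrm{TV}(q_{n,X,i},p_{n,i})\to0$ for $i>d$.
3. **Decoder.** $f_n(Z_n)-G(T_n(Z_n))\to0$ in probability for $Z_n\sim p_n$. Here $G$ is extended to $\bar I$ by continuity and to $\mathbb R^d$ by nearest-point projection onto $\bar I$.

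If two factors are Gaussian with equal variance, some such sequence violates (1).

*Proof.* See Appendix E. ∎

Allen's hypothesis that the Hessian of $\log\rho$ has distinct eigenvalues almost everywhere implies our condition on the factors. It is strictly stronger: it also excludes, for example, two factors whose densities are each constant on some interval.

**Remark 6.2 (Keeping a standard normal prior).** The ELBO is unchanged by an elementwise diffeomorphism of the latents. Hence a VAE with prior $\mathcal N(0,I)$, whose Gaussian encoder sample passes through such a map, belongs to our class. The priors in Lemma 4.2 are smooth and positive, so those VAEs can be written in this form. Theorems 4.3 and 6.1 therefore hold for this architecture, with $\mu$ and $\tau$ read before the elementwise layer.

**Corollary 6.3 (Fixed prior).** Restrict to $p=\mathcal N(0,I_k)$, with no elementwise layer. Then the optimal deficit is $o(\sigma^2)$ if and only if $\rho$ has a seam chart with Gaussian factors. If these have distinct variances, Theorem 6.1 holds within the restricted class.

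*Proof.* See Appendix E. ∎

This extends identifiability of linear VAEs (Lucas et al., 2019; Allen, 2024) to arbitrary decoders and to Gaussians embedded by nonlinear isometries.

## 7 Sharpness

**Proposition 7.1 (Tolerance $O(\sigma^2)$ is not enough).** Let $X=U\in\mathbb R^2$ have density proportional to $u_2^5e^{-|u|^2/2}$ on $\{u_2>0\}$. There are VAEs within $O(\sigma^2)$ of optimal whose encoder mean, for every $\sigma$, is

$$\mu(u)=\big(|u|,\ \operatorname{artanh}(u_1/|u|)\big).$$

*Proof.* See Appendix F. ∎

This density meets the hypotheses of Theorem 6.1, and also Allen's Hessian condition, yet each latent mixes both factors. The decoder is a polar coordinate map, which satisfies C1 and violates C2. Its deficit tends to zero, so the order-one term of the ELBO cannot distinguish it from the true model.

## 8 Related Work

Rolinek et al. (2019) and Kumar & Poole (2020) connect diagonal posteriors to C1 through local approximations. Reizinger et al. (2022) study the order-one ELBO gap of a smooth decoder and relate it to independent mechanism analysis. Nakagawa et al. (2021) argue, also by local approximation, that latents rescaled by posterior widths are isometric coordinates. Our normalisation $\sigma/\tau$ is of that kind. Dai & Wipf (2019) and Zheng et al. (2022) use the $\log\sigma$ term to show that optimal VAEs activate $d$ latents. We use the $\sigma^2$ term to determine what those latents encode.

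Horan et al. (2021) prove identifiability of local isometries by reduction to linear ICA, and our final step is that reduction. Buchholz & Schölkopf (2024) obtain a robust version for a learner chosen to be as isometric as possible. Buchholz et al. (2022) treat conformal maps and give polar counterexamples for C1 with rotation-invariant data, which Proposition 7.1 adapts. Simon et al. (2026) study C1 under analyticity and an additional condition on relative frames. These works restrict or select the learned map geometrically, whereas our only hypothesis on it is the value of its ELBO.

Three further ideas enter the proofs. Appendix A uses the dual bound of rate–distortion theory (Berger, 1971). Shekhovtsov et al. (2022) show that an exactly tight exponential-family VAE has affine natural parameters, and Step 3 of Appendix C is a local, approximate form of this observation. Comparing rigid fits on neighbouring cells is familiar from geometric rigidity (Friesecke et al., 2002).

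## 9 Conclusion

With diagonal Gaussian posteriors and a learned factorised prior, the order-$\sigma^2$ term of the optimal ELBO detects whether the data is disentangled. Optimising to that accuracy recovers the factors, and no coarser order of accuracy suffices. We have not treated noisy data, finite samples or training dynamics. Recovery of non-Gaussian factors with a fixed normal prior and no elementwise layer remains open.

## Appendix A. The Ceiling

For $x\in M$ and $y\in\mathbb R^m$, put

$$\kappa(x,y)=(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{|x-y|^2}{2\sigma^2}-\frac{\sigma^2}4|B_x|^2\Big),\qquad\delta(y)=\min\{1,\operatorname{dist}(y,M)/\sigma\}.$$

**Lemma A.1.** For small $\sigma$ and all $y$,

$$\int_M\kappa(x,y)\,dx\le1-c\,(\delta(y)-C\sigma)_+^2+C\sigma^3,\qquad\int_M\kappa(x,y)\Big(1+\frac{|x-y|}\sigma\Big)^4dx\le C.$$

*Proof.* Let $\bar x\in M$ be a nearest point to $y$, and evaluate $B,H,\varphi$ there. The vector $\nu=(y-\bar x)/\sigma-\sigma H/2$ is normal at $\bar x$.

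For $x\in M$ we have $|x-y|\ge|x-\bar x|/2$. By A1 and a covering argument, $M$ has volume $O((1+R)^m)$ in any ball of radius $R$. So the region $|x-\bar x|\ge r$ contributes $O(\sigma^3)$.

On the graph, substitute $x=\bar x+\sigma\xi+\varphi(\sigma\xi)$. The contribution of the graph is $\mathbb E[We^{-|\nu-\zeta|^2/2}]$, where $W$ collects the volume element and the curvature weight, and

$$\zeta=\frac{\varphi(\sigma\xi)}\sigma-\frac\sigma2H=\frac\sigma2\big(B(\xi,\xi)-H\big)+\sigma^2(\text{cubic form in }\xi)+O(\sigma^3|\xi|^4),$$

$$W=1+\sigma^2\Big(\tfrac12|B(\xi,\cdot)|^2-\tfrac14|B|^2\Big)+O\big(\sigma^3(1+|\xi|^3)\big).$$

Expectations here are restricted to $|\sigma\xi|<r$, which changes Gaussian moments by exponentially small amounts. Up to errors $O(\sigma^3)$,

$$\mathbb EW=1+\tfrac{\sigma^2}4|B|^2,\qquad\mathbb E[W\zeta]=0,\qquad\mathbb E[W|\zeta|^2]=\tfrac{\sigma^2}2|B|^2,\qquad\mathbb E[W|\zeta|^3]=0.$$

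The function $e^{-|\cdot|^2/2}$ has bounded derivatives. Expanding it to second order at $\nu$, the terms in $|B|^2$ cancel, and

$$\mathbb E[We^{-|\nu-\zeta|^2/2}]=e^{-|\nu|^2/2}\Big(1+\tfrac12\mathbb E[W\langle\nu,\zeta\rangle^2]\Big)+O(\sigma^3)\le e^{-|\nu|^2/4}+C\sigma^3.$$

Since $|\nu|\ge(\delta(y)-C\sigma)_+$, the first bound follows. For the second, use $(1+t)^4e^{-t^2/2}\le Ce^{-t^2/4}$ and apply the first bound at $\sqrt2\sigma$. ∎

For $x\in\Omega$, define an unnormalised posterior and its Hellinger error by

$$w_x(z)=\frac{p(z)\kappa(x,f(z))}{\rho(x)},\qquad\eta(x)=\|\sqrt{q_x}-\sqrt{w_x}\|_{L^2}.$$

**Proof of Lemma 4.1.** We may assume that the deficit is finite. Substituting the definitions gives $\Delta_\sigma=\mathbb E\int q_X\log(q_X/w_X)$. Apply $a\log(a/b)\ge a-b+(\sqrt a-\sqrt b)^2$, then Fubini's theorem and Lemma A.1:

$$\Delta_\sigma\ge\mathbb E\eta(X)^2+c\int p(z)\big(\delta(f(z))-C\sigma\big)_+^2dz-C\sigma^3.\tag{1}$$

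The first two terms are nonnegative. ∎

We combine the errors in one function:

$$\chi_x(z)=\big(\delta(f(z))^2+\sigma^2\big)\Big(1+\frac{|x-f(z)|}\sigma\Big)^4,\qquad\varepsilon(x)=\eta(x)+\int w_x\chi_x\,dz.$$

**Lemma A.2.** Suppose $\Delta_\sigma=o(\sigma^2)$, and let $Z\sim q_X$. Then $\mathbb E\varepsilon(X)=o(\sigma)$, $\mathrm{TV}(\mathrm{law}(Z),p)\to0$, and $f(Z)-X\to0$ in probability.

*Proof.* By (1), $\mathbb E\eta^2=o(\sigma^2)$ and $\int p\,\delta(f)^2=O(\sigma^2)$. The second bound of Lemma A.1 then gives $\mathbb E\int w_X\chi_X=O(\sigma^2)$, which proves the first claim.

Since $\|q_x-w_x\|_1\le\eta(x)(2+\eta(x))$, the joint densities $\rho(x)q_x(z)$ and $\rho(x)w_x(z)$ differ by $o(1)$ in $L^1$. The latter has mass $1+o(1)$, and its $z$-marginal is at most $(1+C\sigma^3)p$. This proves the second claim. By Lemma A.1, the integral of $|x-f(z)|^4$ against the latter is $O(\sigma^4)$, which proves the third. ∎

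## Appendix B. Reaching the Ceiling

**Proof of Lemma 4.2.** Give each surplus latent the prior and posterior $\mathcal N(0,1)$, and let the decoder ignore it. So assume $k=d$. Take $\mu=G^{-1}$ and $\tau_i=\sigma$, so that $Z=U+\sigma\xi$. Let $p$ be the density of $Z$, which factorises.

*(KL term.)* The density of $U_i$ tends to zero at any finite endpoint of $I_i$. Indeed, as $u_i$ approaches that endpoint with the other coordinates fixed, $G(u)$ converges to a point of $M\setminus\Omega$, and $\rho$ is continuous. Finite Fisher information now makes this density absolutely continuous on $\mathbb R$. By Tool 1,

$$\mathbb E\,\mathrm{KL}(q_X\|p)=h(Z)-\tfrac d2\log(2\pi e\sigma^2)\le h(X)+\tfrac{\sigma^2}2\mathcal I-\tfrac d2\log(2\pi e\sigma^2).\tag{2}$$

*(Reconstruction term.)* Let $\bar z$ be the nearest point of $\bar I$ to $z$. For a fixed $V\in C_c^\infty(I;\mathbb R^m)$, set $f(z)=G(\bar z)+\sigma^2V(z)$.

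The map $G$ sends segments to geodesics. With $D=\bar Z-U$, the chord expansion for a geodesic gives, uniformly by A1,

$$|G(\bar Z)-G(U)|^2=|D|^2-\tfrac1{12}|B_X(D,D)|^2+O(|D|^5),$$

where $B$ is read in the chart $G$. We have $|D|\le\sigma|\xi|$, and $D/\sigma\to\xi$ almost surely. Also $\mathbb E_\xi|B(\xi,\xi)|^2=|H|^2+2|B|^2$. Since $\Omega$ is flat, the Gauss equation gives $|H|^2=|B|^2$. By dominated convergence,

$$\mathbb E|G(\bar Z)-G(U)|^2\le d\sigma^2-\tfrac{\sigma^4}4\mathbb E|B|^2+o(\sigma^4).$$

The function $z\mapsto\langle G(\bar z)-G(u),V(z)\rangle$ is smooth, with third derivatives $O(1+|z-u|)$. Its Laplacian at $u$ is $\langle H,V\rangle+2\sum_i\langle\partial_iG,\partial_iV\rangle$, because $\sum_i\partial_i^2G=H$. Taylor expansion and integration by parts give

$$\mathbb E\langle G(\bar Z)-G(U),V(Z)\rangle=-\sigma^2\,\mathbb E\langle V^*,V(U)\rangle+O(\sigma^3),\qquad V^*=\tfrac12H_X+\nabla\log\rho(X).$$

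The two terms of $V^*$ are orthogonal, so $\mathbb E|V^*|^2=\frac14\mathbb E|B|^2+\mathcal I$. Therefore

$$\mathbb E|X-f(Z)|^2\le d\sigma^2+\sigma^4\Big(\mathbb E|V(U)-V^*|^2-\mathcal I-\tfrac12\mathbb E|B|^2\Big)+o(\sigma^4).$$

Together with (2), this gives $\Delta_\sigma\le\frac{\sigma^2}2\mathbb E|V(U)-V^*|^2+o(\sigma^2)$. Smooth compactly supported fields are dense in $L^2(\mathrm{law}(U))$. Let $V$ approach $V^*$ sufficiently slowly as $\sigma\to0$, and use Lemma 4.1 for the lower bound. ∎

## Appendix C. Local Rigidity

For a frame $F$ at $x$ and $s\in[1,2]$, define the *stencil* and its error by

$$x_v=\exp_x(\sigma Fv),\quad v\in\Lambda_s=s\{-2,\dots,2\}^d,\qquad\varepsilon(F,s)=\sum_{v\in\Lambda_s}\varepsilon(x_v).$$

**Lemma C.1.** Let $K\subset\Omega$ be compact and $x\in K$. Suppose $\sigma$ and $\varepsilon=\varepsilon(F,s)$ are sufficiently small. Then there is a $k\times d$ matrix $A$, with $k-d$ zero rows and the other rows orthonormal, such that for all $v\in\Lambda_s$,

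$$\frac{\tau(x_v)}{\tau(x)}=1+O(\varepsilon),\qquad\frac{\mu(x_v)-\mu(x)}{\tau(x)}=Av+O(\varepsilon).$$

The thresholds and constants depend only on $M,\rho,K,k$.

*Proof.* Write $q_v,w_v$ for $q_{x_v},w_{x_v}$, and $\chi$ for $\chi_x$. Shift and rescale each latent so that $q_0=\mathcal N(0,I_k)$. This preserves $\varepsilon$ and the factorisation of $p$.

*Step 1 (expansion of $w_v$).* Split $(f(z)-x)/\sigma=FY(z)+Y^\perp(z)$ into tangent and normal parts, and let $t$ be its norm. By A1, the normal component of $x'-x$ is $O(|x'-x|^2)$ for all $x'\in M$. Taking $x'$ nearest to $f(z)$ gives

$$|Y^\perp|\le\delta(f(z))(1+t)+C\sigma t^2.$$

Also $x_v=x+\sigma Fv+\frac{\sigma^2}2B_x(Fv,Fv)+O(\sigma^3)$. Hence $|x_v-f(z)|^2/\sigma^2=|Y-v|^2+O(\chi)$. Since $\log\rho$ is $C^2$ near $K$, we obtain

$$w_v(z)=p(z)\exp\Big(c_x-\tfrac12|Y(z)-v|^2-\langle l,v\rangle+O(\chi(z))\Big),\tag{3}$$

where $l=\sigma F^\top\nabla\log\rho(x)$, and $c_x$ does not depend on $z$ or $v$.

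*Step 2 (bounded parameters).* The set where $w_0\ge q_0/4$ and $\chi\le1$ has $q_0$-measure $1-O(\varepsilon)$. On this set, (3) gives $\sqrt{w_vw_{-v}}\ge cq_0$. So every set $E$ with $q_0(E)\ge1/2$ satisfies

$$c/4\le\int_E\sqrt{w_vw_{-v}}\le\big(\sqrt{q_v(E)}+\varepsilon\big)(1+\varepsilon).$$

Thus $\mathrm{TV}(q_v,q_0)\le1-c'$ for some $c'>0$. The means of the Gaussians $q_v$ are therefore bounded, and their variances are bounded above and below. Write

$$\log\frac{q_v}{q_0}(z)=\sum_i\Big(\alpha_{vi}z_i-\tfrac12\beta_{vi}z_i^2\Big)-\Psi(\alpha_v,\beta_v),$$

$$\Psi(\alpha,\beta)=\sum_i\Big(\frac{\alpha_i^2}{2(1+\beta_i)}-\tfrac12\log(1+\beta_i)\Big).$$

Then $q_v$ has means $\alpha_{vi}/(1+\beta_{vi})$ and variances $1/(1+\beta_{vi})$.

*Step 3 (the parameters are nearly linear in $v$).* All the $q_v$ are bounded below on $[0,5]^k$. So the function

$$R=\sum_v\big|\sqrt{w_v/q_v}-1\big|+\chi w_0/q_0$$

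has integral $O(\varepsilon)$ over this cube. Choose $t_{ij}$ independently and uniformly in $[2j,2j+1]$, for $i\le k$ and $j=0,1,2$. By averaging, some grid $\Gamma=\prod_i\{t_{i0},t_{i1},t_{i2}\}$ has $R=O(\varepsilon)$ at every point. On $\Gamma$ we have $p>0$, and (3) becomes

$$\log q_v=\log p+c_x-\tfrac12|Y-v|^2-\langle l,v\rangle+O(\varepsilon).\tag{4}$$

Subtracting the case $v=0$ gives

$$\log(q_v/q_0)=\langle Y-l,v\rangle-\tfrac12|v|^2+O(\varepsilon)\quad\text{on }\Gamma.\tag{5}$$

Take $v=se_1,\dots,se_d$ in (5). This yields bounded vectors $a_i,b_i,c_0\in\mathbb R^d$ such that, on $\Gamma$,

$$Y(z)-l=\sum_iy_i(z_i)-c_0+O(\varepsilon),\qquad y_i(t)=a_it-\tfrac12b_it^2.\tag{6}$$

Insert (6) in (5). The grid points are uniformly separated, so we may compare coefficients of the quadratic polynomials in $z$:

$$\alpha_{vi}=\langle a_i,v\rangle+O(\varepsilon),\quad\beta_{vi}=\langle b_i,v\rangle+O(\varepsilon),\quad\Psi(\alpha_v,\beta_v)=\tfrac12|v|^2+\langle c_0,v\rangle+O(\varepsilon).\tag{7}$$

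*Step 4 (orthogonality).* Both $p$ and $q_0$ factorise. By (4) with $v=0$, the function $|Y|^2$ on $\Gamma$ is within $O(\varepsilon)$ of a sum of functions of one coordinate each. Take mixed differences in coordinates $i\ne j$ and use (6). For all grid values $t,t',u,u'$,

$$\langle y_i(t)-y_i(t'),\,y_j(u)-y_j(u')\rangle=O(\varepsilon).$$

The vectors $a_i$ and $b_i$ are bounded linear combinations of the differences of $y_i$. Hence

$$\langle a_i,a_j\rangle=O(\varepsilon),\qquad\langle b_i,a_j\rangle=O(\varepsilon)\qquad(i\ne j).\tag{8}$$

*Step 5 (the variances are nearly constant).* Let $b=\max_i|b_i|$, and let $\psi(v)$ be $\Psi$ evaluated at $\alpha_i=\langle a_i,v\rangle$, $\beta_i=\langle b_i,v\rangle$. By Step 2 and (7), each $1+\langle b_i,v\rangle$ is bounded above and away from zero on the convex hull of $\Lambda_s$, and

$$\psi(v)=\tfrac12|v|^2+\langle c_0,v\rangle+O(\varepsilon)\quad\text{on }\Lambda_s.\tag{9}$$

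So the fourth difference of $\psi$ along each axis is $O(\varepsilon)$. This difference equals $s^4$ times a value of

$$\frac{d^4}{dt^4}\psi(te_j)=\sum_i\Big(\frac{12a_{ij}^2b_{ij}^2}{(1+b_{ij}t)^5}+\frac{3b_{ij}^4}{(1+b_{ij}t)^4}\Big)\ge c\sum_ib_{ij}^4.$$

It follows that $b=O(\varepsilon^{1/4})$. In particular $\varepsilon'=\varepsilon+b^2$ is small. Now expand:

$$\psi(v)=-\tfrac12\sum_i\langle b_i,v\rangle+\tfrac12\sum_i\langle a_i,v\rangle^2-\tfrac12\sum_i\langle a_i,v\rangle^2\langle b_i,v\rangle+O(b^2).$$

A cubic polynomial is determined by its values on $\Lambda_s$, uniformly in $s$. Comparing with (9) gives, coefficient by coefficient,

$$\sum_ia_ia_i^\top=I_d+O(\varepsilon'),\qquad\sum_i\langle a_i,v\rangle^2\langle b_i,v\rangle=O(\varepsilon').\tag{10}$$

The Gram matrix $P=(\langle a_i,a_j\rangle)$ thus satisfies $P^2=P+O(\varepsilon')$ and $\operatorname{tr}P=d+O(\varepsilon')$. By (8), it is diagonal up to $O(\varepsilon)$. So exactly $d$ diagonal entries are $1+O(\varepsilon')$, and the rest are $O(\varepsilon')$. Let $J$ be the set of those $d$ indices. The vectors $(a_j)_{j\in J}$ lie within $O(\varepsilon')$ of an orthonormal basis. Hence (8) gives $a_i,b_i=O(\varepsilon)$ for $i\notin J$.

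For $i\in J$, write $b_i=\sum_{j\in J}\tilde b_{ij}a_j$ and use the coordinates $\tilde v_j=\langle a_j,v\rangle$. By (10), the polynomial $\sum_{i,j\in J}\tilde b_{ij}\tilde v_i^2\tilde v_j$ has coefficients $O(\varepsilon')$. Its $d^2$ monomials are distinct, so $b\le C(\varepsilon+b^2)$. Since $b$ is small, $b=O(\varepsilon)$, and hence $\varepsilon'=O(\varepsilon)$.

The matrix with rows $a_i$ is therefore within $O(\varepsilon)$ of a matrix $A$ of the stated form. The conclusion follows from (7) and the formulas for the means and variances. ∎

## Appendix D. Global Rigidity

**Proof of Proposition 5.1.** We suppress the index $n$ where possible.

*Step 1 (errors along geodesics).* Consider pairs $(F,T)$, with $F$ a frame at $x$ and $T>0$, for which $\gamma(t)=\exp_x(tFe_1)$ stays in $\Omega$ on $[0,T]$. For $\sigma\le T$, put

$$N=\lfloor T/\sigma\rfloor,\qquad s=T/(N\sigma)\in[1,2],\qquad x^j=\gamma(js\sigma).$$

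Let $F_j$ be the parallel transport of $F$ to $x^j$. Set $\varepsilon_j=\varepsilon(F_j,s)$ and $S=\sum_{j<N}\varepsilon_j$. For $\sigma>T$, set $S=0$.

Restrict to $T\le L$ and $\gamma[0,T]\subset K$, with $K\subset\Omega$ compact. For small $\sigma$, all stencils lie in a fixed compact set $K'\subset\Omega$. By Tool 4 and Lemma A.2,

$$\iint S\,dF\,dT\le\frac C\sigma\int_{K'}\varepsilon(x)\,dx\le\frac{C\,\mathbb E\varepsilon(X)}{\sigma\min_{K'}\rho}\to0.$$

Exhaust $\Omega$ by compact sets and let $L\to\infty$. A diagonal argument gives a subsequence along which $S\to0$ for almost every $(F,T)$.

Call $(x,x')$ *good* if $S\to0$ for some frame along some shortest path in $\Omega$ from $x$ to $x'$. Such paths exist by A2, and they are geodesics because $\Omega$ is open. By Fubini's theorem, the initial vectors $(x,v)$ of geodesics in $\Omega$ that have no frame with $S\to0$ form a null set. The smooth map $(x,v)\mapsto(x,\exp_xv)$, between manifolds of equal dimension, sends null sets to null sets. So almost every pair is good.

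*Step 2 (distances are preserved).* Let $(x,x')$ be good. For large $n$, Lemma C.1 applies at every $x^j$ with $j<N$, and gives matrices $A_j$. Multiplying consecutive ratios gives $\tau(x^j)/\tau(x)=1+O(S)$ for all $j\le N$.

Put $D_j=(\mu(x^{j+1})-\mu(x^j))/\tau(x)$. Then $|D_0|=s+O(S)$. Adding the conclusions of the lemma for $v=\pm se_1$ at $x^j$ gives $D_j-D_{j-1}=O(\varepsilon_j)$. Hence $D_j=D_0+O(S)$. Summing over $j$, and using $Ns\sigma=T$,

$$\frac{\tau(x')}{\tau(x)}\to1,\qquad\Big|\sigma\,\frac{\mu(x')-\mu(x)}{\tau(x)}\Big|\to\mathrm{dist}_\Omega(x,x').\tag{11}$$

*Step 3 (the limit map).* Draw $x_0,x_1,\dots$ independently from $\rho$. Almost surely these points are dense in $\Omega$, all pairs of distinct points are good, and $(x_a,x)$ is good for every $a$ and almost every $x$. Fix such a sequence. Claim (1) follows from (11). Define

$$\Phi_n(x)=\sigma\,\frac{\mu(x)-\mu(x_0)}{\tau(x_0)}\in\mathbb R^k.$$

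By (11), along a further subsequence $\Phi_n$ converges at each $x_a$, and the limit preserves distances. It extends to a distance-preserving map $\Phi:\Omega\to\mathbb R^k$. For almost every $x$ and every $a$,

$$\limsup_n|\Phi_n(x)-\Phi(x)|\le2\,\mathrm{dist}_\Omega(x,x_a).$$

So $\Phi_n\to\Phi$ almost everywhere.

*Step 4 (the limit is a seam chart).* For $Z=\mu(X)+\tau(X)\xi$,

$$\sigma\,\frac{Z-\mu(x_0)}{\tau(x_0)}\to\Phi(X)\quad\text{almost surely}.\tag{12}$$

By Lemma A.2, the law of the left side is within $o(1)$ in total variation of a product law. So $\Phi(X)$ has independent coordinates.

The map $\Phi$ sends shortest paths to segments, so $\Phi(\Omega)$ is convex. By invariance of domain, it is an open subset of a $d$-dimensional affine space. Its closure is the support of $\Phi(X)$, which by independence is a product of sets. Hence $\Phi(\Omega)$ is a product of $d$ open intervals, indexed by a set $J$, and $k-d$ points. By Tool 3, $G=\Phi_J^{-1}$ is a seam chart. This proves (2).

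*Step 5 (surplus latents).* For almost every good pair $(x,x')$, the maps $\Phi_n$ converge at both points, claim (1) holds at $x$, and $\Phi_i(x)\neq\Phi_i(x')$ for all $i\in J$. Fix such a pair.

In the chart $G$, parallel frames are constant and $\exp$ is translation. So the points $v=0$ and $v=se_l$ of stencil $j+1$ are the points $se_1$ and $se_1+se_l$ of stencil $j$. This gives $A_{j+1}=A_j+O(\varepsilon_j+\varepsilon_{j+1})$. The rows of these matrices have norm $0$ or $1$. For large $n$, all the $A_j$ therefore share the same $k-d$ zero rows.

For a zero row $i$ we have $D_{j,i}=O(\varepsilon_j)$, and so

$$\big(\mu_i(x')-\mu_i(x)\big)/\tau_i(x)=O(S).$$

For $i\in J$ the left side diverges, by (2). The zero rows are thus exactly those outside $J$. With (11), this gives $\mathrm{TV}(q_{x,i},q_{x',i})\to0$ for $i\notin J$. Averaging over $x'$ gives $\mathrm{TV}(q_{x,i},\mathrm{law}(Z_i))\to0$ for almost every $x$. Lemma A.2 now gives (3). ∎

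## Appendix E. Identifiability Proofs

**Proof of Theorem 6.1.** By Theorem 4.3, $\Delta_{\sigma_n}(\theta_n)=o(\sigma_n^2)$. From any subsequence, Proposition 5.1 extracts a further subsequence and a seam chart with factors $U'$. An isometry between open boxes is a rigid motion, so $U'=OU+c$ with $O$ orthogonal.

Suppose $O$ is not a signed permutation. Then some row $i$ has two nonzero entries $O_{ij}$ and $O_{ij'}$. Both have modulus less than one, so columns $j$ and $j'$ each contain another nonzero entry. By Tool 2, $U_j$ and $U_{j'}$ are Gaussian. The covariances of $U$ and $U'$ are diagonal, and $\operatorname{Cov}(U')O=O\operatorname{Cov}(U)$. Hence $\operatorname{Var}U_j=\operatorname{Var}U'_i=\operatorname{Var}U_{j'}$, contrary to hypothesis.

Proposition 5.1(1) gives $\bar\tau_n/\tau_n(x_0)\to1$. So claims (1) and (2) hold along the further subsequence, and $\tau_n(X)/\bar\tau_n\to1$ in probability. Now consider the infimum, over permutations, signs and shifts, of

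$$\mathbb E\min\{1,|T_n(\mu_n(X))-U|\}+\sum_{i>d}\mathbb E\,\mathrm{TV}(q_{n,X,i},p_{n,i}).$$

Every subsequence has a further subsequence along which this infimum tends to zero. So it tends to zero, which proves (1) and (2). For the same reason, $\tau_n(X)/\bar\tau_n\to1$ in probability along the whole sequence.

For $Z\sim q_{n,X}$ it follows that $T_n(Z)\to U$ in probability. By Lemma A.2, $f_n(Z)-G(U)\to0$ in probability. The extension of $G$ is Lipschitz, so $f_n(Z)-G(T_n(Z))\to0$ in probability. Since $\mathrm{TV}(\mathrm{law}(Z),p_n)\to0$, claim (3) follows.

Finally, suppose two factors are Gaussian with equal variance. Rotating them by $45^\circ$ gives another seam chart. Lemma 4.2, applied to that chart, gives near-optimal VAEs that violate (1). ∎

**Proof of Corollary 6.3.** If the factors are Gaussian, the prior in Appendix B is a product of Gaussians. An elementwise affine map makes it standard without changing the ELBO. The restricted optimum therefore has deficit $o(\sigma^2)$, and Theorem 6.1 applies to its near-optimisers when the variances are distinct.

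Conversely, suppose VAEs with $p=\mathcal N(0,I_k)$ have deficit $o(\sigma^2)$. By (12) and Lemma A.2, the law of $\Phi(X)$ is a weak limit of Gaussian laws, so it is Gaussian. ∎

## Appendix F. Proof of Sharpness

**Proof of Proposition 7.1.** Take $M=\mathbb R^2$, so that $B=0$. Assumptions A1–A2 hold. As in Appendix B, we may take $k=2$.

Write $U=R(\tanh W,\operatorname{sech}W)$. This change of variables has Jacobian determinant of modulus $U_2$. So $(R,W)$ has density proportional to $r^6e^{-r^2/2}\operatorname{sech}^6w$. Thus $R$ and $W$ are independent, and

$$h(U)=h(R)+h(W)+\mathbb E\log U_2.$$

Choose

$$\mu=(R,W),\qquad\tau=(\sigma,\ \sigma/U_2),\qquad f(z)=z_1(\tanh z_2,\operatorname{sech}z_2).$$

Let $p_1$ be the density of $R+\sigma\xi_1$, and let $p_2\propto\operatorname{sech}^6$. Apply Tool 1 to $R$, and use $|(\log p_2)''|\le6$ and $\mathbb EU_2^{-2}<\infty$. This gives

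$$\mathbb E\,\mathrm{KL}(q_X\|p)\le h(U)-\log(2\pi e\sigma^2)+O(\sigma^2).$$

Let $\vartheta=\arcsin\circ\tanh$, so that $\vartheta'=\operatorname{sech}$. Then

$$|f(Z)-U|^2=(Z_1-R)^2+2RZ_1\big(1-\cos(\vartheta(Z_2)-\vartheta(W))\big).$$

The function $t\mapsto2(1-\cos(\vartheta(W+t)-\vartheta(W)))$ vanishes at $0$ and has second derivative $2\operatorname{sech}^2W$ there. Its fourth derivative is uniformly bounded. Since odd Gaussian moments vanish and $R\operatorname{sech}W=U_2$,

$$\mathbb E|f(Z)-U|^2=2\sigma^2+O\big(\sigma^4\,\mathbb E[R^2U_2^{-4}]\big)=2\sigma^2+O(\sigma^4).$$

Hence $\Delta_\sigma\le C\sigma^2$. By Lemma 4.1, these VAEs are within $O(\sigma^2)$ of optimal. ∎
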